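\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wcS}{\widetilde{\mathcal{S}}}
\newcommand{\wcP}{\widetilde{\mathcal{P}}}
\newcommand{\wV}{\widetilde{V}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\gph}{gph}
\newcommand{\preuve}{\noindent\textit{Proof -~}}
\newcommand{\findemo}{\hfill$\Box$\medskip}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\begin{center}
{\Large\textbf{The limit problem of regularization methods\\[2pt] for ill-posed bilevel optimization}}

\medskip
Claude. Autonomous unpublished manuscript
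\end{center}

\begin{abstract}
An ill-posed bilevel problem is commonly regularized by adding a small convex penalty to the follower's cost. We identify the problem that is solved in the limit. The penalty only decides between a response and the responses that weakly dominate it; every other tie goes to the leader. This holds for the least-norm, entropic and barrier methods and for the pessimistic penalty of Bergounioux and Haddou. It needs no Hoffman-type assumption, and covers a class that contains the linear and convex quadratic lower levels. When the leader's objective is convex in the response, it follows that the relaxed pessimistic problem is an optimistic problem with the same follower and an explicit continuous objective. For quadratic lower levels we prove an error estimate of order $\eps^{1/\rho}$, where $\rho$ is at most one more than the number of leader variables. The exponent is sharp.
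\end{abstract}

\section{Introduction}

Pricing, network design and the tuning of learning models lead to games in which a leader moves first and a follower answers by solving an optimization problem. If that problem has several solutions, the leader's decision does not determine her payoff, and the bilevel problem is ill posed. The optimistic formulation breaks the ties in her favour and the pessimistic one breaks them against her. Numerical methods often do neither: they add a term $\eps R$ to the follower's cost and let $\eps$ go to $0$.

For a fixed decision of the leader, the penalized response tends to the optimal response of least penalty, such as the least-norm point. One might conclude that the method solves the bilevel problem with this selection. This is false, because the leader's decision moves with $\eps$. What is known is that the cluster points are \emph{lower Stackelberg equilibria}, that is, feasible pairs whose value lies between the pessimistic and the optimistic values \cite{LM92,DS,MP,CLM,CCM}. To our knowledge, the limit itself has not been identified.

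Bergounioux and Haddou \cite{BH} objected that such selections are unrelated to the leader's objective $f$, and took $R=f^2$. (Adding a multiple of $f$ goes back to Molodtsov \cite{Mol,LM96}.) They proposed the pessimistic problem as the limit problem under a Hoffman-type hypothesis, and gave error estimates at a pessimistic solution. They left open how to check their hypothesis for a nonlinear lower level. The underlying difficulty is that the pessimistic objective need not be upper semicontinuous, and may have no maximum even for a linear follower. Convergence theorems for recent methods assume this semicontinuity \cite{BJNZ,CZZZ}, or refer to a relaxed problem that is itself defined by a limit \cite{CM,CLM}. An explicit description is known for finite games \cite{vSZ}.

We consider the bilevel problem
$$(\cP)~\left\{\begin{array}{l}\max f(y,x)\\ y\in K,~x\in\cS(y),\end{array}\right.
\qquad \cS(y)=\argmin\{\,h(y,z)\mid z\in C(y)\,\}.$$
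Here $K\subset\R^n$ and $C\subset\R^m$ are nonempty, convex and compact. The set-valued map $y\mapsto C(y)\subset C$ is continuous, with nonempty closed convex values. The functions $f$, $h$ and $\nabla_yh$ are continuous on $K\times C$, and $h(y,\cdot)$ is convex. The optimistic value, the pessimistic objective and the pessimistic value are
$$V^+=\max_{y\in K,\;x\in\cS(y)}f(y,x),\qquad \varphi(y)=\min_{x\in\cS(y)}f(y,x),\qquad V^-=\sup_K\varphi .$$

\begin{rem}
Let $K=[-1,1]$, $C(y)=[-1,1]^2$, $h=yx_1$ and $f=x_2-(x_1-\frac12)^2$. Then $V^-=-\frac54$, $V^+=1$, and the least-norm selection gives the value $-\frac14$. With $R=\frac12|x|^2$ the leader plays $y=-\eps/2$, and the penalized value is $0$ for all small $\eps$.
\end{rem}

Our answer is simplest when $h$ is affine in $y$. Say that $z$ \emph{dominates} $x$ if $h(u,z)\le h(u,x)$ for every $u\in K$. We prove the following.
\begin{itemize}
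\item In the limit, the leader may pick any optimal response that is not dominated by a feasible response of smaller penalty, and no other (Theorem \ref{main} and Proposition \ref{barrier}).
\item If $f$ is convex in $x$, the upper semicontinuous envelope of $\varphi$ is
$$\max_{x\in\cS(y)}\ \min\{\,f(y,z)\mid z\in C(y)\text{ dominates }x\,\}$$
(Theorem \ref{pess}). This is the function that the method of \cite{BH} maximizes in the limit.
\item For quadratic lower levels the error is $O(\eps^{1/(n+1)})$, whatever the dimension of the follower, and this exponent is sharp. The error is $O(\eps)$ if the follower's Hessian has constant rank (Theorem \ref{rate}). No pessimistic solution needs to exist.
\end{itemize}
The first two results are proved for costs and constraints that are maxima of analytic convex functions. They also hold for almost every member of families that are nonlinear in $y$.

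Section 2 introduces the penalized problem and the limit problem. Section 3 proves convergence and compares the limit with the two classical formulations. Section 4 contains the error estimates.

\section{The penalized problem}

We call \emph{penalty} a continuous function $R$ on $K\times C$, convex in $x$, such that
\begin{equation}\label{adm}
f(y,\cdot)\text{ is constant on every segment on which }R(y,\cdot)\text{ is affine.}
\end{equation}
This holds for any $f$ when $R$ is strictly convex in $x$, as are $\frac12|x|^2$ and $\sum_j x_j\log x_j$. By strict convexity of the square, it also holds for $R=f^2$ when $f$ is nonnegative and convex in $x$. These two conditions on $f$ are understood whenever we write $R=f^2$.

For $\eps>0$, let $V_\eps$ be the value of
$$(\cP_\eps)~\left\{\begin{array}{l}\max f(y,x)\\ y\in K,~x\in\cS_\eps(y),\end{array}\right.
\qquad \cS_\eps(y)=\argmin\{\,h(y,z)+\eps R(y,z)\mid z\in C(y)\,\}.$$
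The first lemma gathers known facts; see \cite{BH} for $R=f^2$.

\begin{lemme}\label{basic}
(i) The map $\cS_\eps$ has a closed graph and nonempty convex values. The function $f(y,\cdot)$ takes a single value $v_\eps(y)$ on $\cS_\eps(y)$, and $v_\eps$ is continuous. Hence $(\cP_\eps)$ has a solution.

(ii) The graph of $\cS$ is closed. If $\eps_k\to0$, $x_k\in\cS_{\eps_k}(y_k)$ and $(y_k,x_k)\to(y,x)$, then $x\in\cS(y)$.

(iii) If $R=f^2$, then $v_\eps\le\varphi$.
\end{lemme}
\preuve The closedness statements follow from Berge's theorem with parameter $(y,\eps)\in K\times[0,\infty)$. On a segment of $\cS_\eps(y)$, the convex functions $h(y,\cdot)$ and $\eps R(y,\cdot)$ have a constant sum, so both are affine. By (\ref{adm}), $v_\eps$ is single valued. Its graph is compact, so it is continuous. Finally, if $x\in\cS_\eps(y)$ and $z\in\cS(y)$, then $h(y,z)\le h(y,x)$, so that $R(y,x)\le R(y,z)$. This gives (iii).
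\findemo

For $x\in\cS(y)$ we set
$$\cD(y,x)=\{\,z\in\cS(y)\mid \langle\nabla_yh(y,z)-\nabla_yh(y,x),u-y\rangle\le0\quad\forall u\in K\,\}.$$
These are the optimal responses whose cost grows no faster than that of $x$, whichever way the leader moves. If $h$ is affine in $y$, the scalar product equals $h(u,z)-h(u,x)$. In that case
\begin{equation}\label{dom}
\cD(y,x)=\{\,z\in C(y)\mid h(u,z)\le h(u,x)\quad\forall u\in K\,\}
\end{equation}
is the set of feasible responses that dominate $x$. The limit problem will be
$$(\wcP)~\left\{\begin{array}{l}\max f(y,x)\\ y\in K,~x\in\wcS(y),\end{array}\right.
\qquad \wcS(y)=\{\,x\in\cS(y)\mid x\text{ minimizes }R(y,\cdot)\text{ on }\cD(y,x)\,\}.$$
We denote its value by $\wV$.

\begin{lemme}\label{lemD}
Let $x\in\cS(y)$. The set $\cD(y,x)$ is convex and compact, and contains $x$. The minimizers of $R(y,\cdot)$ on $\cD(y,x)$ belong to $\wcS(y)$, and $f(y,\cdot)$ is constant on them. In particular $V^-\le\wV\le V^+$.
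\end{lemme}
\preuve For $z\in\cS(y)$ and $u\in K$,
$$\langle\nabla_yh(y,z),u-y\rangle=\lim_{t\downarrow0}\frac{h(y+t(u-y),z)-h(y,x)}{t}.$$
The left-hand side is therefore a convex continuous function of $z\in\cS(y)$, which proves the first assertion. If $z\in\cD(y,x)$, then $\cD(y,z)\subset\cD(y,x)$. So a minimizer $z$ on $\cD(y,x)$ is also a minimizer on $\cD(y,z)$. The minimizers form a convex set on which $R(y,\cdot)$ is constant, and (\ref{adm}) applies.
\findemo

\section{Asymptotic results}

\subsection{Convergence of $(\cP_\eps)$ to $(\wcP)$}

We call a function \emph{max-analytic} if it is the maximum of finitely many real analytic convex functions on $\R^m$. This class is stable under sums. It contains the convex polynomials, the convex piecewise linear functions and the logistic loss. We shall use either of the following hypotheses.

\begin{itemize}
\item[(A)] $K$ is a polytope, $h$ is affine in $y$, each $h(y,\cdot)$ is max-analytic, and
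$$C(y)=\{\,x\in\R^m\mid\gamma_j(x)\le b_j(y),\ 1\le j\le l\,\}$$
with $\gamma_j$ max-analytic and $b_j$ continuous.
\item[(B)] $K$ and $C(y)\equiv C$ are polytopes, and
$$h(y,x)=g_0(x)+\sum_{i=1}^p\big(c_i(y)+\xi_i\big)g_i(x).$$
The $g_i$ are convex and analytic on $\R^m$, the map $c:\R^n\to\R^p$ is $\mathcal C^\infty$, and $c_i+\xi_i>0$ on $K$ whenever $g_i$ is not affine. The vector $\xi$ lies outside a Lebesgue null set $N\subset\R^p$. This set depends only on $K$, $C$, $c$ and the $g_i$, and is defined in the proof of Lemma \ref{lemH}.
\end{itemize}
Hypothesis (A) involves no constraint qualification and no genericity. In (B), the shift $\xi$ does not restore uniqueness, since it preserves all ties between points at which the $g_i$ agree.

The next argument is classical in parametric optimization and in the study of central paths \cite{Bank,MZ}.

\begin{lemme}\label{trans}
Let $g$ be max-analytic and $0<s<1$. Assume that $x_k\to x$, $\beta_k\to\beta$, $g(x_k)\le\beta_k$ and $g(z)\le\beta$. Then $g(x_k+s(z-x))\le\beta_k$ for large $k$.
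\end{lemme}
\preuve We may treat each piece separately, so let $g$ be analytic. If $g(x+s(z-x))<\beta$, continuity gives the result. Otherwise $g$ equals $\beta$ on $[x,z]$ by convexity, and on the whole line by analyticity. A finite convex function that is constant on a line is constant on every parallel line \cite[Theorem 8.6]{Rock}. Hence $g(x_k+s(z-x))=g(x_k)$.
\findemo

\begin{lemme}\label{lemH}
Assume (A) or (B). Let $x_k\in C(y_k)$ and $(y_k,x_k)\to(y,x)$ with $x\in\cS(y)$. Let $z\in\cD(y,x)$ and $0<s<1$. For large $k$, the point $z_k=x_k+s(z-x)$ satisfies
$$z_k\in C(y_k)\qquad\text{and}\qquad h(u,z_k)\le h(u,x_k)\quad\forall u\in K.$$
\end{lemme}
\preuve In both cases, feasibility follows from Lemma \ref{trans} applied to each constraint. Under (A), we use (\ref{dom}) and apply that lemma to $g=h(v,\cdot)$ and $\beta_k=h(v,x_k)$, for each vertex $v$ of $K$. Convex combinations then give every $u\in K$.

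Assume (B). Let $L$ be the subspace of the directions $d$ for which there are numbers $\lambda_i(d)$ with
$$g_i(x'+td)=g_i(x')+t\lambda_i(d)\qquad\forall x'\in\R^m,\ t\in\R,\ 0\le i\le p .$$
The $\lambda_i$ are linear on $L$, and we put $B=(\lambda_1,\dots,\lambda_p)$. For a face $F$ of $C$, let $L_F=L\cap\mathrm{span}(F-F)$ and let $\Pi_F$ be the orthogonal projection of $\R^p$ onto $BL_F$. Consider the equation in $\theta\in\R^p$
\begin{equation}\label{face}
\lambda_0(w)+\langle\theta,Bw\rangle=0\qquad\forall w\in L_F .
\end{equation}
If it has solutions, they share the same projection $\Pi_F\theta=\mu_F$. Let $N$ be the set of those $\xi$ such that, for some such $F$ and some face $K'$ of $K$, the vector $\mu_F-\Pi_F\xi$ is a critical value of $\Pi_Fc:\mathrm{ri}\,K'\to BL_F$. By the theorems of Sard and Fubini, $N$ is a null set.

Put $d=z-x$. Since $h(y,\cdot)$ is constant on $[x,z]$, every $g_i$ is affine on this segment. Subtracting a linear function and arguing as in Lemma \ref{trans}, we get $d\in L$. Choose the faces $F$ and $K'$ with $(x+z)/2\in\mathrm{ri}\,F$ and $y\in\mathrm{ri}\,K'$. Then $d\in L_F$. The midpoint minimizes $h(y,\cdot)$ on $F$, so $\theta=c(y)+\xi$ solves (\ref{face}). As $\xi\notin N$, the map $\Pi_Fc'(y)$ sends $\mathrm{span}(K'-K')$ onto $BL_F$.

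On the other hand, $z\in\cD(y,x)$ implies that $\nabla_yh(y,z)-\nabla_yh(y,x)=c'(y)^TBd$ is orthogonal to $\mathrm{span}(K'-K')$. Thus $Bd$ belongs to $BL_F$ and is orthogonal to it, so $Bd=0$. Then (\ref{face}) gives $\lambda_0(d)=0$. Therefore $h(u,z_k)=h(u,x_k)$ for all $u$.
\findemo

\begin{lemme}\label{upper}
Assume (A) or (B). If $\eps_k\to0$, $x_k\in\cS_{\eps_k}(y_k)$ and $(y_k,x_k)\to(y,x)$, then $x\in\wcS(y)$.
\end{lemme}
\preuve We know that $x\in\cS(y)$. Let $z\in\cD(y,x)$ and take $z_k$ from Lemma \ref{lemH}. Since $h(y_k,z_k)\le h(y_k,x_k)$, the optimality of $x_k$ gives
\begin{equation}\label{equp}
R(y_k,x_k)\le R(y_k,z_k).
\end{equation}
In the limit $R(y,x)\le R(y,x+s(z-x))$, and convexity yields $R(y,x)\le R(y,z)$.
\findemo

Conversely, the leader can induce any point of $\wcS$. The next lemma is related to the density theorem of Arrow, Barankin and Blackwell for admissible points \cite{ABB}. When the constraint set is fixed, as in \cite{BH}, it needs only the standing assumptions.

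\begin{lemme}\label{lower}
Assume that $C(y)\equiv C$, or that (A) holds. Let $\bar x\in\wcS(\bar y)$. There exist $y_\eps\to\bar y$ and $x_\eps\in\cS_\eps(y_\eps)$ such that every cluster point of $x_\eps$, as $\eps\to0$, minimizes $R(\bar y,\cdot)$ on $\cD(\bar y,\bar x)$. Consequently $v_\eps(y_\eps)\to f(\bar y,\bar x)$. If $R$ is strictly convex in $x$, then $x_\eps\to\bar x$.
\end{lemme}
\preuve Choose a continuous, strictly increasing function $\omega$ with $\omega(0)=0$ such that
$$|h(\bar y+t(u-\bar y),x)-h(\bar y,x)-t\langle\nabla_yh(\bar y,x),u-\bar y\rangle|\le t\,\omega(t)$$
for all $u\in K$, $x\in C$ and $t\in[0,1]$. For small $\eps$, define $t=t_\eps$ by $t\sqrt{\omega(t)}=\eps$. Then $t$, $\eps/t$ and $t\omega(t)/\eps$ all tend to $0$. Set
$$\Gamma(x)=\max_{u\in K}\ \langle\nabla_yh(\bar y,x)-\nabla_yh(\bar y,\bar x),u-\bar y\rangle\ \ge0,$$
and let $U(x)$ be the set of maximizers. We apply Kakutani's theorem on $K\times C$ to the map $(u,x)\mapsto U(x)\times\cS_\eps(\bar y+t(u-\bar y))$. It provides
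$$u_\eps\in U(x_\eps),\qquad y_\eps=\bar y+t_\eps(u_\eps-\bar y),\qquad x_\eps\in\cS_\eps(y_\eps).$$
Take a sequence $\eps_k\to0$ along which $(u_k,x_k)\to(u,x)$. Then $x\in\cS(\bar y)$ and $u\in U(x)$. We claim that
\begin{equation}\label{claim}
\Gamma(x)=0\qquad\text{and}\qquad R(\bar y,x)\le R(\bar y,\bar x).
\end{equation}
The first relation says that $x\in\cD(\bar y,\bar x)$. Since $\bar x$ minimizes $R(\bar y,\cdot)$ on this set, so does $x$, and Lemma \ref{lemD} gives the remaining assertions.

$\bullet$ Let $C(y)\equiv C$. We compare $x_k$ with $\bar x$ in the penalized problem, expand $h$ in $y$, and use $h(\bar y,x_k)\ge h(\bar y,\bar x)$. This gives
$$0\le t_k\Gamma(x_k)\le\eps_k\big[R(y_k,\bar x)-R(y_k,x_k)\big]+2t_k\omega(t_k).$$
Dividing by $t_k$ yields the first part of (\ref{claim}). Dividing by $\eps_k$ yields the second.

$\bullet$ Assume (A). Along a subsequence, the face $U(x_k)$ of $K$ does not depend on $k$. Each of its vertices $v$ belongs to $U(x)$. Since $h$ is affine in $y$ and $h(\bar y,x)=h(\bar y,\bar x)$, this means that
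$$h(v,x)-h(v,\bar x)=\Gamma(x)\ge0 .$$
Fix $0<s<1$ and put $z_k=x_k+s(\bar x-x)$. By Lemma \ref{trans}, for large $k$ we have $z_k\in C(y_k)$, $h(\bar y,z_k)\le h(\bar y,x_k)$, and $h(v,z_k)\le h(v,x_k)$ for all these vertices. As $h(y_k,\cdot)=(1-t_k)h(\bar y,\cdot)+t_kh(u_k,\cdot)$, the optimality of $x_k$ gives
\begin{equation}\label{eqlow}
0\le t_k\big[h(u_k,x_k)-h(u_k,z_k)\big]\le\eps_k\big[R(y_k,z_k)-R(y_k,x_k)\big].
\end{equation}
Dividing by $t_k$, we get $h(u,x)-h(u,x+s(\bar x-x))=0$. By convexity this difference is at least $s\Gamma(x)$, so $\Gamma(x)=0$. Relation (\ref{eqlow}) also gives $R(\bar y,x)\le R(\bar y,x+s(\bar x-x))$, hence $R(\bar y,x)\le R(\bar y,\bar x)$.
\findemo

We can now state the main result.

\begin{theo}\label{main}
Assume (A) or (B), and let $R$ be any penalty. The following hold as $\eps\to0$.

(i) The graph of $v_\eps$ converges in the Hausdorff distance to
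$$\{\,(y,f(y,x))\mid y\in K,\ x\in\wcS(y)\,\}.$$
If $R$ is strictly convex in $x$, then $\gph\cS_\eps$ converges to $\gph\wcS$.

(ii) Problem $(\wcP)$ has a solution and $V_\eps\to\wV$. Every cluster point of optimal pairs $(y_\eps,x_\eps)$ of $(\cP_\eps)$ is an optimal pair of $(\wcP)$.
\end{theo}
\preuve For both families of graphs, Lemma \ref{upper} shows that the outer limit is contained in the stated set. Lemma \ref{lower} shows that this set is contained in the inner limit. All the sets lie in a fixed compact set, so the convergence holds in the Hausdorff distance.

By Lemma \ref{lower}, $\liminf V_\eps\ge\wV$. If optimal pairs converge to $(y,x)$ along a sequence $\eps_k\to0$, then $x\in\wcS(y)$ and $\lim V_{\eps_k}=f(y,x)\le\wV$. Together with compactness, this proves (ii).
\findemo

The logarithmic barrier is not a penalty in our sense, since it takes infinite values. The result extends to it. For a compact convex set $D\subset\R^m_+$, let $J$ be the union of the supports of its points. The \emph{analytic center} of $D$ is the unique minimizer on $D$ of $R_J(x)=-\sum_{j\in J}\log x_j$.

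\begin{prop}\label{barrier}
Assume (A), where each set $C(y)=\{x\ge0\mid Ax=b(y)\}$ contains a vector with positive coordinates. Let $R(x)=-\sum_j\log x_j$. Then all the conclusions of Theorem \ref{main} hold with
$$\wcS(y)=\{\,x\in\cS(y)\mid x\text{ is the analytic center of }\cD(y,x)\,\}.$$
\end{prop}
\preuve The function $R$ is lower semicontinuous, strictly convex on its domain and bounded below on $C$. It is continuous at the positive points of $C(y)$, and these are dense in $C(y)$. Testing optimality against such points shows that Lemma \ref{basic} (i) and (ii) remain true.

Elsewhere $R$ is used only through (\ref{equp}) and (\ref{eqlow}), with $z=\bar x$ in the second case. Both involve
$$R(z_k)-R(x_k)=-\sum_j\log\Big(1+s\,\frac{z_j-x_j}{x_{k,j}}\Big).$$
Let $J$ be the support of $x$. The terms with $j\in J$ converge. A term with $j\notin J$ vanishes if $z_j=0$ and tends to $-\infty$ otherwise. So the difference is bounded above, and (\ref{eqlow}) still gives $\Gamma(x)=0$. Moreover, its nonnegativity forces the support of $z$ to lie in $J$, and then $R_J(x)\le R_J(z)$.

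In Lemma \ref{upper} this holds for every $z\in\cD(y,x)$, so $x$ is the analytic center of $\cD(y,x)$. In Lemma \ref{lower} it holds for the analytic center $z=\bar x$ of a set that contains $x$, so $x=\bar x$.
\findemo

\begin{rem}\label{limits}
Lemma \ref{upper} does require some hypothesis. Take $R=\frac12|x|^2$.

If $h=y^3x$ and $K=C=[-1,1]$, then $\wcS(0)=\{0\}$, but every point of $\{0\}\times C$ is a limit of points of $\gph\cS_\eps$. So the null set in (B) cannot be removed.

If $h=yx_1+x_1^2/(2x_2)$, $K=[-\frac12,\frac12]$ and $C=[-1,1]\times[1,2]$, then $\wcS(y)=\{(-2y,2)\}$ for $y\ne0$, while $\wcS(0)=\{(0,1)\}$. This graph is not closed. So in (A) it is not enough that $h(y,\cdot)$ be convex and analytic near $C$.
\end{rem}

\subsection{Comparison of $(\wcP)$ with the pessimistic and optimistic problems}

Let $\overline\varphi$ be the smallest upper semicontinuous function on $K$ that lies above $\varphi$. Its maximum is $V^-$, and its maximizers are exactly the limits of maximizing sequences of the pessimistic problem. For $x\in\cS(y)$ we put
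$$\widehat f(y,x)=\min\{\,f(y,z)\mid z\in\cD(y,x)\,\}.$$

\begin{theo}\label{pess}
Let $f$ be convex in $x$.

(i) If $C(y)\equiv C$, or if (A) holds, then $V^-=\sup\{\,\widehat f(y,x)\mid y\in K,\ x\in\cS(y)\,\}$.

(ii) Under (A) or (B), the function $\widehat f$ is continuous on $\gph\cS$, and
\begin{equation}\label{env}
\overline\varphi(y)=\max_{x\in\cS(y)}\widehat f(y,x)\qquad\forall y\in K .
\end{equation}
Thus the optimistic problem with objective $\widehat f$ has a solution and has the value $V^-$. Its optimal decisions are exactly the limits of pessimistic maximizing sequences.
\end{theo}
\preuve After adding a constant to $f$, we may take $R=f^2$. Let $x\in\cS(y)$, and let $\bar x$ minimize $f(y,\cdot)$ on $\cD(y,x)$. Then $\bar x\in\wcS(y)$ by Lemma \ref{lemD}. Lemmas \ref{lower} and \ref{basic} (iii) give $y_\eps\to y$ with $\varphi(y_\eps)\ge v_\eps(y_\eps)\to\widehat f(y,x)$. Since $\cD(y,x)\subset\cS(y)$, we obtain
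\begin{equation}\label{sand}
\varphi(y)\le\widehat f(y,x)\le\overline\varphi(y).
\end{equation}
This proves (i).

The map $\cD$ has a closed graph. To see that it is lower semicontinuous, let $(y_k,x_k)\to(y,x)$ in $\gph\cS$, let $z\in\cD(y,x)$, and take $z_k$ from Lemma \ref{lemH}. Then $z_k\in\cS(y_k)$, and the function $h(\cdot,z_k)-h(\cdot,x_k)$ attains its maximum over $K$ at $y_k$. Hence $z_k\in\cD(y_k,x_k)$. The limit of $z_k$ is $x+s(z-x)$, and $s$ may be taken arbitrarily close to $1$.

By Berge's theorem, $\widehat f$ is continuous. The right-hand side of (\ref{env}) is therefore upper semicontinuous. By (\ref{sand}) it lies between $\varphi$ and $\overline\varphi$, so it equals $\overline\varphi$.
\findemo

For bimatrix games, von Stengel and Zamir \cite{vSZ} obtain $V^-$ by maximizing over the full-dimensional best-reply regions and minimizing over payoff-equivalent replies. Theorem \ref{pess} is a counterpart of their formula for nonlinear costs and moving constraints.

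\begin{cor}
Assume that $C(y)\equiv C$, or that (A) holds. Suppose that $f(y^*,\cdot)$ is constant on $\cD(y^*,x^*)$ for some optimistic solution $(y^*,x^*)$. Then $V_\eps\to V^+$ for every penalty. Under (A) or (B), with $f$ convex in $x$, such a solution exists if and only if $V^-=V^+$.
\end{cor}
\preuve By Lemma \ref{lemD}, $\wV=V^+$. Lemma \ref{lower} gives $\liminf V_\eps\ge V^+$, and Lemma \ref{basic} (ii) gives $\limsup V_\eps\le V^+$. For the last assertion, Theorem \ref{pess} shows that $V^-=V^+$ if and only if $\widehat f$ takes the value $V^+$. This is the stated condition.
\findemo

\begin{rem}
The limit problem for $R=f^2$ cannot be the pessimistic problem itself, even for a linear follower. Let $K=[0,1]$, $C(y)=[0,1]^2$, $h=yx_1+x_2$ and $f=3-y-x_1$. Then $\varphi(0)=2$ and $\varphi(y)=3-y$ for $y>0$, so there is no pessimistic solution. Yet $|\nabla_xh|\ge1$. Hypothesis (3.5) of \cite{BH} therefore holds if the slope is computed in the whole space, as in Remark 3.1 there, and Theorem 3.1 of \cite{BH} needs a correction. Theorems \ref{main} and \ref{pess} supply it. Here $\cD(0,0)=\{0\}$, and $(\wcP)$ has the solution $(0,0)$, of value $3$.
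\end{rem}

\section{Error estimates}

The estimates of \cite{BH} use an error bound for the lower level at one fixed decision $y^*$, as do those for problems without a leader variable \cite{Sharp}. We must let the decision move with $\eps$. In this section we assume the following special case of (A).

\begin{itemize}
\item[(Q)] $K$ is a polytope, $C(y)=\{x\mid Ax\le b(y)\}$ with $b$ Lipschitz, and
$$h(y,x)=\tfrac12x^TQ(y)x+\ell(y)^Tx,$$
where $Q$ and $\ell$ are affine and $Q(y)$ is symmetric positive semidefinite on $K$.
\end{itemize}
The rate is governed by the integer
$$\rho=\min\big\{\,n+1,\ \text{number of distinct values of }\operatorname{rank}Q(y)\text{ on }K\,\big\}.$$
Thus $\rho=1$ when the leader acts only on prices and right-hand sides. Larger values occur when she weights quadratic losses. From now on, $c$ denotes constants that do not depend on $y$ or $\eps$.

\subsection{Preliminary results}

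Consider the proximal map of the follower,
$$J_\eps(y,a)=\argmin\{\,h(y,x)+\tfrac\eps2|x-a|^2\mid x\in C(y)\,\}.$$
We show that a small move of the leader compensates for any change of $\eps$, simultaneously for all centers $a$. The proof borrows two ideas. One is the sign-conforming decomposition used in proximity theorems \cite{HS}. The other is the splitting of weights at a gap, used in layered least squares \cite{VY}.

\begin{lemme}\label{rescale}
Assume (Q) and let $r>0$. There exist $c,\eps_0>0$ with the following property. For all $y\in K$ and $\eps,\eps'\in(0,\eps_0]$, there is $y'\in K$ such that
$$|y-y'|+\sup_{|a|\le r}|J_\eps(y,a)-J_{\eps'}(y',a)|\le c\,\max(\eps,\eps')^{1/\rho}.$$
\end{lemme}
\preuve It suffices to treat $\eps'=\sigma\eps$ with $\frac12\le\sigma\le2$. Indeed, we can then pass from $\eps$ to any $\eps'$ by repeated halving or doubling, and sum a geometric series.

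\medskip\noindent\emph{Step 1: decomposition of vectors.} Let $M$ be the matrix whose rows are those of $A$, of the identity, and of $Q(v)^{1/2}$ for all vertices $v$ of $K$. Each $Q(u)$ with $u\in K$ has the form $M^T\Delta M$, with $\Delta$ diagonal and nonnegative.

Prescribing a weak sign for every coordinate of $Mx$ defines a pointed polyhedral cone, and these cones cover $\R^m$. Let $W$ be the finite set of unit vectors on their extreme rays. Every $d\in\R^m$ is a sum of at most $m$ terms $\alpha w$, with $\alpha>0$ and $w\in W$, that all lie in one cone. Each term satisfies
\begin{equation}\label{conf}
(Mw)_j(Md)_j\ge\alpha(Mw)_j^2\qquad\forall j .
\end{equation}
Consequently
\begin{equation}\label{conf2}
w^Td\ge\alpha,\qquad w^TQ(u)d\ge\alpha\,w^TQ(u)w\ge0\quad\forall u\in K .
\end{equation}

Triangulate $K$ so that none of the affine functions $\ell(\cdot)^Tw$, $w\in W$, takes both signs on a simplex. Let $\mu>0$ be a lower bound for the nonzero numbers among
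$$|(Mw)_j|,\qquad w^TQ(v)w,\qquad|\ell(v)^Tw|,$$
where $w\in W$ and $v$ is a vertex of the triangulation. Let $L_0$ bound $|\nabla_xh|$ on $K\times C$, and also $|x-a|$ for $x\in C$ and $|a|\le r$. Put $L_1=4(n+1)L_0$ and $\Lambda=\max(2,L_1/\mu)$. Choose $\eps_0<1$ with $\Lambda^{n+1}\eps_0^{1/\rho}\le1/(4n+4)$.

\medskip\noindent\emph{Step 2: choice of $y'$.} Write $y=\sum_{i=0}^p\theta_iv_i$ in a simplex of the triangulation, with $p\le n$ and $\theta_0\ge\dots\ge\theta_p\ge0$. Note that $\theta_0\ge1/(n+1)$. Call $i$ a \emph{pivot} if $i=0$, or if $Q(v_0)+\dots+Q(v_i)$ has larger rank than $Q(v_0)+\dots+Q(v_{i-1})$. These sums are positive multiples of values of $Q$ on $K$, so there are at most $\rho$ pivots.

Let $\eta=\eps^{1/\rho}$. One of the $\rho$ intervals $(\eta^k,\eta^{k-1})$, $1\le k\le\rho$, contains no weight $\theta_i$ of a pivot $i\ge1$. Fix such a $k$. One of the $n+2$ intervals $(\Lambda^j\eta^k,\Lambda^{j+1}\eta^k]$, $0\le j\le n+1$, contains no weight at all. Let $\tau$ be its left endpoint. Then
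$$\eps\le\tau\le\Lambda^{n+1}\eta\le\frac1{4n+4}.$$
The weights larger than $\tau$ are $\theta_0,\dots,\theta_q$ for some $q\ge0$. By construction,
\begin{equation}\label{gap}
\theta_i>\Lambda\tau\ \text{ for all }i\le q,\qquad \frac{\tau}{\theta_i}\le(n+1)\Lambda^{n+1}\eta\ \text{ for all pivots }i\le q .
\end{equation}
We set
$$y'=\kappa\sum_{i\le q}\theta_iv_i+\sigma\sum_{i>q}\theta_iv_i,$$
where $\kappa$ makes the weights sum to $1$. Since $\sum_{i>q}\theta_i\le n\tau\le\frac14$, we have $\frac12\le\kappa\le2$ and $|y-y'|\le c\eta$. The point $y'$ does not depend on $a$.

\medskip\noindent\emph{Step 3: comparison of the responses.} Let $x=J_\eps(y,a)$ and $x'=J_{\eps'}(y',a)$. Define
$$F=\sum_{i\le q}\theta_ih(v_i,\cdot),\qquad G=\sum_{i>q}\theta_ih(v_i,\cdot)+\tfrac\eps2|\cdot-a|^2 .$$
Then $x$ minimizes $F+G$ on $C(y)$, and $x'$ minimizes $F+\frac\sigma\kappa G$ on $C(y')$. Decompose $d=x-x'$ as in Step 1, and let $\alpha w$ be one of the terms. It is enough to prove that $\alpha\le c\eta$. Since $b$ is Lipschitz, we may assume that $\alpha\mu>\|b(y)-b(y')\|_\infty$.

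If constraint $j$ is active at $x$, then $(Ad)_j\ge b_j(y)-b_j(y')>-\alpha\mu$. By (\ref{conf}), this forces $(Aw)_j\ge0$. So $-w$ is a feasible direction at $x$. In the same way, $w$ is a feasible direction at $x'$. Therefore
\begin{equation}\label{opt}
w^T\nabla(F+G)(x)\le0\le w^T\nabla\big(F+\tfrac\sigma\kappa G\big)(x').
\end{equation}
As $|\nabla G|\le(n+1)L_0\tau$ on $C$ and $\sigma/\kappa\le4$, we deduce
\begin{equation}\label{opt2}
w^T\nabla F(x)\le L_1\tau,\qquad w^T\nabla F(x')\ge-L_1\tau .
\end{equation}

Suppose that $Q(v_i)w=0$ for all $i\le q$. Then $w^T\nabla F$ is the constant $\sum_{i\le q}\theta_i\,\ell(v_i)^Tw$, and no two of these terms have opposite signs. If one of them were nonzero, (\ref{gap}) would make the modulus of the sum larger than $\mu\Lambda\tau\ge L_1\tau$, contrary to (\ref{opt2}). Hence $w^T\nabla F=0$, and (\ref{opt}) gives $w^T(\nabla G(x)-\nabla G(x'))\le0$. But by (\ref{conf2}) this quantity is at least $\eps\alpha>0$, a contradiction.

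So there is a first index $i\le q$ with $Q(v_i)w\ne0$, and it is a pivot. From (\ref{conf2}) and (\ref{opt2}),
$$\alpha\mu\theta_i\le w^T\big(\nabla F(x)-\nabla F(x')\big)\le2L_1\tau .$$
With (\ref{gap}) we conclude that $\alpha\le c\eta$.
\findemo

\subsection{Error estimates for quadratic lower levels}

\begin{theo}\label{rate}
Assume (Q) and let $f$ be $\mathcal C^1$. The following estimates hold for small $\eps$.

(i) If $R=f^2$ and $y_\eps$ solves $(\cP_\eps)$, then
$$V^--c\,\eps^{1/\rho}\le V_\eps\le\varphi(y_\eps)\le V^- .$$

(ii) If $R$ is strongly convex in $x$, uniformly in $y$, and $\nabla_xR$ is Lipschitz on $K\times C$, then
$$d_H(\gph\cS_\eps,\gph\wcS)\le c\,\eps^{1/\rho},\qquad|V_\eps-\wV|\le c\,\eps^{1/\rho},$$
where $d_H$ is the Hausdorff distance.
\end{theo}
\preuve We apply Lemma \ref{rescale} with a radius $r$ that bounds $|x-\nabla_xR(y,x)|$ on $K\times C$. The optimality conditions give
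\begin{equation}\label{fix}
x\in\cS_\eps(y)\iff x=J_\eps\big(y,x-\nabla_xR(y,x)\big).
\end{equation}

(i) Fix $\bar y\in K$ and a sequence $\eps_k\to0$ with $\eps_k\le\eps$. We use the lemma to pass from $(\bar y,\eps_k)$ to the parameter $\eps$, and call $y_k$ the resulting decision. Choose $x_k\in\cS_\eps(y_k)$ and put
$$z_k=J_{\eps_k}\big(\bar y,x_k-\nabla_xR(y_k,x_k)\big).$$
By (\ref{fix}), $|y_k-\bar y|+|x_k-z_k|\le c\,\eps^{1/\rho}$. Hence
$$V_\eps\ge f(y_k,x_k)\ge f(\bar y,z_k)-c\,\eps^{1/\rho}.$$
Since $\eps_k\to0$ and the centers are bounded, the cluster points of $z_k$ belong to $\cS(\bar y)$. So $V_\eps\ge\varphi(\bar y)-c\,\eps^{1/\rho}$, and we take the supremum over $\bar y$. The other inequalities follow from Lemma \ref{basic} (iii).

(ii) Let $\eps,\eps'\le\eps_0$ and $\eta=\max(\eps,\eps')^{1/\rho}$. Take $x\in\cS_\eps(y)$, let $y'$ be given by the lemma, and let $x'\in\cS_{\eps'}(y')$. Put
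$$\zeta=\nabla_xR(y,x),\qquad\zeta'=\nabla_xR(y',x'),\qquad e=x-J_{\eps'}(y',x-\zeta).$$
Then $|y-y'|+|e|\le c\eta$ by (\ref{fix}). Consider the convex function equal to $h(y',\cdot)/\eps'$ on $C(y')$ and to $+\infty$ elsewhere. It has the subgradient $e-\zeta$ at $x-e$, and the subgradient $-\zeta'$ at $x'$. Monotonicity yields
$$\langle\zeta-\zeta',x-x'\rangle\le|e|\,\big(|x-x'|+|\zeta-\zeta'|\big).$$
The assumptions on $R$ turn this into $|x-x'|^2\le c\eta\,(|x-x'|+\eta)$, so that $|x-x'|\le c\eta$. The roles of $\eps$ and $\eps'$ are symmetric, hence $d_H(\gph\cS_\eps,\gph\cS_{\eps'})\le c\eta$. We let $\eps'\to0$ and use Theorem \ref{main}. The estimate for the values follows because $f$ is Lipschitz.
\findemo

\begin{prop}\label{sharp}
For every $\rho\ge1$, the exponent $1/\rho$ is optimal in both parts of Theorem \ref{rate}.
\end{prop}
\preuve Let $n=\rho-1$, $K=[0,1]^n$ and $C(y)=[0,1]^{n+1}$. (For $\rho=1$ the data do not depend on the leader.) With the conventions $y_0=1$ and $y_{n+1}=0$, set
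$$h(y,x)=\sum_{i=0}^n\big(\tfrac12y_ix_i^2-y_{i+1}x_i\big),\qquad f(x)=n+2-\sum_{i=0}^nx_i\ \ge1 .$$
The Hessian takes the ranks $1,\dots,n+1$. For $y_i=t^i$, $1\le i\le n$, with $0<t<1$, the only optimal response is $(t,\dots,t,0)$. Hence $V^-=\wV=V^+=n+2$.

Take $R=f^2$ or $R=\frac12\sum_i(x_i-1)^2$, and let $x\in\cS_\eps(y)$ with $\eps\le1$. If $x_i<1$, the $i$-th partial derivative of the penalized cost is nonnegative at $x$. For both penalties this implies
$$(y_i+\eps)\,x_i\ge y_{i+1}+\eps .$$
So either some $x_i$ equals $1$, or $x_0x_1\cdots x_n\ge\eps/(1+\eps)$. In both cases $\max_ix_i\ge(\eps/2)^{1/\rho}$. Therefore $\wV-V_\eps\ge(\eps/2)^{1/\rho}$.
\findemo

\begin{rem}
In this example $(\wcP)$ has the solution $(0,0)$. The set $\cD(0,0)=\{0\}$ is defined by the convex quadratic inequalities $h(u,x)\le0$, $u\in K$. The point with coordinates $x_i=t^{2^{n-i}}$ violates them by at most $\frac12t^{2^{n+1}}$, and its distance from $0$ is at least $t$. An error bound for this system therefore has exponent at most $2^{-(n+1)}$; compare \cite{WP}. The exponent $1/(n+1)$ of the method is exponentially larger. For $n\ge1$ the example has no pessimistic solution. It shows that the nearly linear rate of \cite[Theorem 4.2]{BH} does not extend to all quadratic problems.
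\end{rem}

\section{Conclusion}

Under (A) or (B), every penalty leads to the same kind of limit problem. The leader obtains, at vanishing cost, any tie that her decision can tilt, and the penalty settles the others. The least-norm and analytic center methods are thus closer to the optimistic formulation than their pointwise limits suggest. The penalty $f^2$ solves the relaxed pessimistic problem, for which (\ref{env}) is an explicit formula. We have not described the limit for degenerate nonlinear problems such as those of Remark \ref{limits}, and the sharp rate is established only under (Q).

\end{document}
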